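# FedChord: Federated Learning with Scalar Communication for Nonsmooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) in which each of $N$ agents computes at most $S$ stochastic gradients and uploads one scalar per round. For smooth losses in dimension $d$, Rostami and Kia proved an $O(d/\sqrt K)$ rate after $K$ such rounds. We propose *FedChord*, which needs no smoothness and keeps $d$ out of the leading term. It finds a $(\delta,\epsilon)$-Goldstein stationary point in $\tilde O\big((NS)^{-1}\delta^{-1}\epsilon^{-3}+d\,\delta^{-1}\epsilon^{-3/2}\big)$ rounds. The sample-optimal nonsmooth method, combined with scalar projections, has a guarantee of $O((1+d/N)\delta^{-1}\epsilon^{-3})$ rounds, so we halve the power of $1/\epsilon$ that multiplies the dimension. The agents use most of their scalars to draw a Gaussian sample around a vector that they hold jointly, and the sampling noise becomes part of the smoothing of the loss. Logarithmically many bits per scalar suffice.

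## I. Introduction

Federated learning [1] lets $N$ agents train a common model while their data stay local. With the help of a server, they solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{n=1}^N f_n(x), \tag{1}$$

where only agent $n$ can sample gradients of $f_n$. On a slow uplink, training time is governed by how many numbers each agent sends.

*FedScalar*, due to Rostami and Kia [2], reduces each upload to one random projection and a seed. Their main theorem bounds the mean squared gradient norm by $O(d/\sqrt K)$, assuming a smooth loss and stochastic gradients with second moment at most $G^2$. The dimension multiplies the leading term, and they leave its removal to future work. The smoothness assumption also excludes common models such as ReLU networks.

Earlier work on these two issues falls into three classes. The first, *compression for smooth losses*, moves the cost of compression into lower-order terms [3], [4], using Lipschitz continuity of the gradient. The second, *nonsmooth nonconvex optimization*, seeks Goldstein stationary points [5]. For an initial gap $\Delta$, the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [6] uses $O(G^2\Delta\delta^{-1}\epsilon^{-3})$ gradients, which is optimal in high dimension [6], [7]. Its recent distributed versions [8], [9] exchange whole vectors on the order of $\delta^{-1}\epsilon^{-3}$ times. The third, *channel simulation*, communicates a sample from a prescribed distribution [10], [11]. Philippenko and Dieuleveut [12] related compression error to randomized smoothing [13]. Hegazy et al. [14] observed that an exactly Gaussian compression error implements such smoothing.

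In this paper, we drop the smoothness assumption of [2], keep its assumptions on the stochastic gradients, and prove that

$$K=O\!\left(\frac{G^2\Delta}{NS\,\delta\epsilon^{3}}\right)+\tilde O\!\left(\frac{d\sqrt G\,\Delta}{\delta\epsilon^{3/2}}\right) \tag{2}$$

scalar rounds suffice when $\Delta\ge G\delta$. To our knowledge, this is the first bound for the problem that is linear in $d$, up to logarithms, with a coefficient of order below $\epsilon^{-3}$. For smooth losses, the same analysis replaces $O(d/\sqrt K)$ by $O(1/\sqrt{NSK}+d/K)$.

Several ingredients are borrowed. Sampling gradients along a segment comes from [5], [6], damped momentum in this setting from [15], and extragradient steps from [16]. Momentum with an inner solver on a Gaussian smoothing was used for convex problems in [17]. The transfer of stationarity from a smoothed loss to the original one follows [18]. Our sampler combines rejection sampling [10] with the splitting of a Gaussian into many pieces [11]. Our contribution is to run the sampler on averaged projections alone, and to design an iteration whose decrease in loss pays for the sampler's communication.

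*Notations, terminologies and assumptions:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithms.

In one *round*, each agent makes at most $S$ gradient calls and uploads at most one scalar, and the server broadcasts the average of the uploads. All parties share a random seed.

Let $\partial_\delta f(x)$ be the closed convex hull of the gradients of $f$ at its points of differentiability within distance $\delta$ of $x$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$. If $f$ is $\mathsf L$-smooth, this implies $\|\nabla f(x)\|\le\epsilon+\mathsf L\delta$.

**Assumption 1** (Cost function). Each $f_n$ is locally Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2** (Stochastic gradients). A call by agent $n$ at $x$ uses fresh randomness and returns $h_n(x)$ with $\mathbb E\|h_n(x)\|^2\le G^2$. For almost every $x$, $\mathbb E[h_n(x)]=\nabla f_n(x)$.

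These assumptions make $f$ a $G$-Lipschitz function. Fix $\delta>0$ and $\epsilon>0$, and let $M\ge\epsilon$ be any number such that

$$\|\nabla f(x)-\nabla f(y)\|\le M\big(1+\|x-y\|/\delta\big) \tag{3}$$

at points of differentiability. This is no additional assumption, since $M=\max\{2G,\epsilon\}$ always works. If $f$ is $\mathsf L$-smooth, so does $M=\max\{\mathsf L\delta,\epsilon\}$.

## II. Communication-Efficient Federated Learning without Smoothness

The vectors $x,w,a,u,g,g'$ in Algorithm 1 are stored in *shares*: for each such vector $y$, agent $n$ holds $y^n$, and $y=\frac1N\sum_n y^n$. Linear updates are applied to the shares and need no communication. Measuring $\langle y,v\rangle$ for a public vector $v$ takes one round, because it is the average of the numbers $\langle y^n,v\rangle$.

Each epoch moves the model by a public momentum $w$ plus a small correction $u$. The agents compute $u$ in an inner loop without transmitting its iterates. Set $\epsilon_0=\epsilon/400$, $\bar\Delta=\Delta+M\delta$, $D=d+\ln(M/\epsilon)$, and

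$$\begin{gathered}
B=\big\lceil\sqrt{M/\epsilon_0}\,\big\rceil,\qquad m=\min\{B^3,\lceil\sqrt D\,\rceil\},\qquad H=\frac{\delta}{\epsilon B^2},\qquad \eta=\frac Hm,\\
\rho=\frac{\delta}{8\sqrt D},\qquad \sigma^2=\frac{m\rho^2}{2B^3},\qquad R=\Big\lceil\frac{2G^2}{NSmB\epsilon_0^2}\Big\rceil,\\
T=\Big\lceil\frac{2\bar\Delta}{HB\epsilon_0^2}\Big\rceil,\qquad \ell=\lceil2\ln(8000DT)\rceil .
\end{gathered} \tag{4}$$

---

**Algorithm 1: FedChord**

1. Set $x_0^n=x_0$ and $w_0^n=0$ for every agent $n$.
2. For each epoch $k=0,\dots,T-1$:
   - Make $x_k$ and $w_k$ public by measuring the coordinates of $(x_k-x_0)/\sigma$ and $w_k/\sigma$. This takes $2d$ rounds.
   - Set $a_{k,0}^n=0$. For $t=0,\dots,m-1$, compute
   $$\begin{aligned}
   g'_{k,t}&=\text{Query}(a_{k,t}), & u_{k,t}&=a_{k,t}-\eta g'_{k,t},\\
   g_{k,t}&=\text{Query}(u_{k,t}), & a_{k,t+1}&=\tfrac{m}{m+1}(a_{k,t}-\eta g_{k,t}).
   \end{aligned}$$
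   - Let $\bar g_k=\frac1m\sum_t g_{k,t}$. Draw a public index $j_k$ uniformly from $\{0,\dots,m-1\}$, and set
   $$x_{k+1}=x_k+w_k+u_{k,j_k},\qquad w_{k+1}=\tfrac{B}{B+1}\big(w_k-\tfrac H2\bar g_k\big).$$
3. Return $\hat x=x_{k_0}$, with $k_0$ uniform on $\{0,\dots,T-B\}$.

**Procedure Query$(u)$**

1. Obtain the public vector $\tilde u=\sigma\cdot\text{Sample}(u/\sigma)$.
2. Over $R$ rounds, agent $n$ makes $RS$ calls
$$h_n\big(x_k+s(w_k+\tilde u)+\sqrt{\rho^2-s^2\sigma^2}\,v\big),$$
each with fresh private $s\sim\mathrm{Unif}[0,1]$ and $v\sim\mathcal N(0,I_d)$. It keeps their average as its share of the result.

**Procedure Sample$(z)$**, with all randomness public

1. Measure $r_i=\langle z,v_i\rangle$ for $16\ell$ independent $v_i\sim\mathcal N(0,I_d)$. Set $Q=\lceil\vartheta+\sum_i r_i^2\rceil$, where $\vartheta\sim\mathrm{Unif}(0,1)$.
2. Draw $v\sim\mathcal N(0,I_d)$, measure $r=\langle z,v\rangle$, and accept $v$ with probability $\min\{1,e^{r/\sqrt Q-1}\}$. Repeat until $Q$ vectors are accepted.
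3. Return the sum of the accepted vectors divided by $\sqrt Q$.

---

The first lemma shows that the cost of sampling around a vector depends on its norm and not on the dimension.

**Lemma II.1** (Gaussian sampling from projections). *For every $z$, Sample$(z)$ takes at most $90\ell(1+\|z\|^2)$ rounds in expectation. Its output is within total variation distance $16\ell e^{-\ell}(1+\|z\|^2)$ of $\mathcal N(z,I_d)$.*

By the *ideal run* we mean Algorithm 1 with every output of Sample$(z)$ replaced by a fresh exact draw from $\mathcal N(z,I_d)$. For $v\sim\mathcal N(0,I_d)$, let $F_\tau(x)=\mathbb E f(x+\tau v)$ and $F=F_\rho$. The average gradient along a chord,
$$\phi_k(u)=\int_0^1\nabla F\big(x_k+s(w_k+u)\big)\,ds,$$
satisfies the exact identity

$$F(x_k+w_k+u)-F(x_k)=\langle\phi_k(u),\,w_k+u\rangle. \tag{5}$$

**Lemma II.2** (Unbiasedness and variance of a query). *In the ideal run, conditionally on the past, $g=\mathrm{Query}(u)$ satisfies $\mathbb E g=\phi_k(u)$ and $\mathbb E\|g-\phi_k(u)\|^2\le V:=mB\epsilon_0^2$.*

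These lemmas lead to our main result.

**Theorem II.1** (Convergence bound of Algorithm 1 for nonsmooth nonconvex loss functions). *Let Assumptions 1 and 2 hold. With probability at least $0.92$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point of (1) within*

$$K=(2d+2mR+22500\,\ell D)\,T=O\!\left(\frac{\bar\Delta}{\delta\epsilon}\left[\frac{G^2}{NS\epsilon^2}+\ell D\sqrt{\frac M\epsilon}\,\right]\right) \tag{6}$$

*rounds.*

All proofs are in the appendix. For $\epsilon\le G$, taking $M=2G$ gives (2). The first term of (2) is the optimal dimension-free gradient complexity [6], [7] divided by the $NS$ calls available per round. The second term counts the scalars that each agent uploads.

The second term arises as follows. The proof shows that the corrections have mean squared norm $O(\delta^2/B^3)$, which equals $O(\sigma^2D/m)$. By Lemma II.1, the $2m$ queries of an epoch then cost $O(\ell D)$ scalars altogether. Thus the whole inner loop costs about as much as uploading one vector, and there are only $O(\sqrt M\bar\Delta\,\delta^{-1}\epsilon^{-3/2})$ epochs.

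For a direct comparison with [2], we state the smooth case in expectation.

**Corollary II.1** (Smooth loss functions). *Let Assumptions 1 and 2 hold, and let $f$ be $\mathsf L$-smooth. For every $K\ge1$, a variant of Algorithm 1 uses at most $K$ rounds and satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\!\left(G\sqrt{\frac{\mathsf L\Delta}{NSK}}+\frac{d\,\mathsf L\Delta}{K}\right).$$

This improves the rate of [2] under its own assumptions. Smooth rates of this form are already known [3], and the second term can be reduced further when every $f_n$ is smooth [4]. The new content of Theorem II.1 is the range $M\gg\epsilon$.

### A. Finite Precision

A real number can encode arbitrarily much information. The next result shows that Theorem II.1 does not exploit this.

**Proposition II.1** (Logarithmically many bits per upload). *Let Assumptions 1 and 2 hold, and let $K$ be as in (6). The uploads can be rounded to $O\big(\log(NSK(1+G/\epsilon))\big)$ bits each so that, with probability at least $0.9$, a $(2\delta,\epsilon)$-stationary point is returned within $K$ rounds.*

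## III. Comparison of Communication Budgets

Our comparison is analytical, and we report no simulations. Table I converts earlier guarantees into scalar rounds by charging $d$ rounds for a vector. Its second row applies [6] to the average of $N$ independent Gaussian projections, whose second moment is at most $(1+(d+2)/N)G^2$. Its third row applies the optimistic method of [6] to a smoothed loss with smoothness constant $O(G\sqrt d/\delta)$, and grants it exact gradients.

**Table I.** Rounds divided by $\Delta/(\delta\epsilon)$, for $\kappa=G/\epsilon$ and $\Delta\ge G\delta$. Constants and logarithms are omitted.

| Method | Normalized rounds |
|---|---|
| Whole vectors [6], [9] | $d\kappa^2$ |
| [6] with the projections of [2] | $\kappa^2+d\kappa^2/N$ |
| Optimistic method of [6] with smoothing | $d^{4/3}\kappa^{2/3}$ |
| **FedChord** | $\kappa^2/(NS)+d\kappa^{1/2}$ |

Relative to the second row, FedChord gains a factor of order
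$$\min\big\{(N+d)S,\ \kappa^{3/2}/\min\{N,d\}\big\},$$
up to logarithms. This factor tends to $(N+d)S$ as $\epsilon\to0$. The second row remains preferable when both $N$ and $d$ exceed $\kappa^{3/2}$. Relative to the third row, our communication term has smaller exponents in both $d$ and $\kappa$. The constants in (4) were chosen to simplify the proofs and are large.

## IV. Conclusions

Scalar communication suffices for nonconvex federated learning without any smoothness assumption. FedChord has a dimension-free leading term with linear speedup in $NS$, and each agent uploads $\tilde O(d\,\delta^{-1}\epsilon^{-3/2})$ bits in total. We have not proved a matching lower bound for this communication term. Whether the exponent $3/2$ is optimal, and whether the term can be made to decrease with $N$, remain open.

## Appendix

We first prove the two lemmas of Section II and three auxiliary lemmas, and then the main results. Put $q=\eta^2mV$. The choices in (4) give

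$$q=H^2B\epsilon_0^2=\frac{\delta^2}{400^2B^3},\quad M\le\epsilon_0B^2,\quad HM\le\frac{\delta}{400},\quad \sigma^2\le\frac{\rho^2}2,\quad 2H\bar\Delta\le qT. \tag{A.1}$$

Since $\bar\Delta\ge\delta\epsilon$, we also have $T\ge2B$ and $T=O(B\bar\Delta/(\delta\epsilon))$. All iterates have finite second moments by Assumption 2.

**Lemma A.1** (Properties of the smoothed loss).

*(a) The gradient $\nabla F$ satisfies (3), and $\|\nabla^2F_\tau(z)\|_F\le2M/\rho$ for all $z$ and all $\tau\in[\rho/\sqrt2,\rho]$.*

*(b) $F(x_0)-\inf F\le\bar\Delta$.*

*(c) For every $z$, the distance from $\nabla F(z)$ to $\partial_{\delta/2}f(z)$ is at most $\epsilon/8$.*

*Proof.* (a) Since $f$ is Lipschitz,
$$\nabla F_\tau(z)=\mathbb E\nabla f(z+\tau v),\qquad \tau\nabla^2F_\tau(z)=\mathbb E[\nabla f(z+\tau v)v^\top].$$
The first identity transfers (3) to $\nabla F$. The functions $1,v_1,\dots,v_d$ are orthonormal under the Gaussian measure. Apply Bessel's inequality to each coordinate of $\nabla f(z+\tau v)$. With $v'$ an independent copy of $v$, this gives
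$$\tau^2\|\nabla^2F_\tau(z)\|_F^2\le\tfrac12\mathbb E\|\nabla f(z+\tau v)-\nabla f(z+\tau v')\|^2\le M^2\Big(1+\frac{2\tau^2d}{\delta^2}\Big)\le2M^2 .$$
Now use $\tau^2\ge\rho^2/2$.

(b) Let $\xi=\rho v$, so that $\|\xi\|_{L^2}\le\delta/8$. By symmetry of $\xi$ and (3),
$$F(x_0)-f(x_0)=\tfrac12\mathbb E\int_0^1\langle\nabla f(x_0+s\xi)-\nabla f(x_0-s\xi),\xi\rangle\,ds\le\tfrac M2\,\mathbb E\Big[\|\xi\|+\frac{\|\xi\|^2}{\delta}\Big]\le M\delta .$$
The claim follows because $\inf F\ge\inf f$.

(c) The vector $p=\mathbb E[\nabla f(z+\xi)\mid\|\xi\|\le\delta/2]$ lies in $\partial_{\delta/2}f(z)$. When $\|\xi\|>\delta/2$, (3) gives
$$\|\nabla f(z+\xi)-p\|\le M(3/2+\|\xi\|/\delta)\le4M\|\xi\|/\delta.$$
This event has probability
$$\mathbb P(\|v\|^2>16D)\le e^{-4D}\,\mathbb Ee^{\|v\|^2/4}=2^{d/2}e^{-4D}\le e^{-3D}.$$
By the Cauchy–Schwarz inequality, $\|\nabla F(z)-p\|\le\frac M2e^{-3D/2}\le\frac\epsilon2e^{-3/2}\le\epsilon/8$. ∎

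*Proof of Lemma II.1.* We have $Q\ge1$ and $\mathbb EQ=1+16\ell\|z\|^2$. A trial has $r\ge0$ with probability at least $1/2$, so it is accepted with probability at least $1/(2e)$. The expected number of rounds is therefore at most $16\ell+2e\,\mathbb EQ\le90\ell(1+\|z\|^2)$.

Next, $Q\ge\|z\|^2X$ for a chi-squared variable $X$ with $16\ell$ degrees of freedom, and
$$\mathbb P(X\le8\ell)\le e^{4\ell}\,\mathbb Ee^{-X/2}=e^{4\ell}2^{-8\ell}\le e^{-\ell}.$$
Thus $b=z/\sqrt Q$ satisfies $\|b\|^2\le1/(8\ell)$ except with probability $e^{-\ell}$. Condition on such a value of $Q$.

Let $\gamma$ be the standard Gaussian density. The accepted vectors are independent, with density proportional to
$$\gamma(v)\min\{1,e^{\langle b,v\rangle-1}\}\ \propto\ \gamma(v-b)\min\{1,e^{1-\langle b,v\rangle}\}.$$
This is the law of $Y\sim\mathcal N(b,I_d)$ conditioned on passing a random test that can fail only if $\langle b,Y\rangle>1$. Its total variation distance from $\mathcal N(b,I_d)$ is therefore at most
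$$\mathbb P(\langle b,Y\rangle>1)\le\mathbb P(\langle b,Y-b\rangle>1/2)\le e^{-\ell},$$
by the Gaussian tail bound.

The sum of $Q$ independent $\mathcal N(b,I_d)$ vectors, divided by $\sqrt Q$, has law $\mathcal N(z,I_d)$. Hence the total error is at most $e^{-\ell}(1+\mathbb EQ)\le16\ell e^{-\ell}(1+\|z\|^2)$. ∎

*Proof of Lemma II.2.* In the ideal run, $\tilde u\sim\mathcal N(u,\sigma^2I_d)$. Given $s$, each query point is therefore Gaussian with mean $x_k+s(w_k+u)$ and covariance $\rho^2I_d$. Assumption 2 gives $\mathbb Eg=\phi_k(u)$.

Given $\tilde u$, the $NSR$ calls are independent. The conditional variance of $g$ is thus at most $G^2/(NSR)\le V/2$. Its conditional mean is
$$\psi(\tilde u)=\int_0^1\nabla F_{\tau(s)}\big(x_k+s(w_k+\tilde u)\big)\,ds,\qquad\tau(s)^2=\rho^2-s^2\sigma^2 .$$
By Lemma A.1(a), $\|\nabla\psi\|_F\le M/\rho$. The Gaussian Poincaré inequality [19, Thm. 3.20], applied to each coordinate, states that
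$$\mathbb E\|\psi(\tilde u)-\mathbb E\psi(\tilde u)\|^2\le\sigma^2\,\mathbb E\|\nabla\psi(\tilde u)\|_F^2 .$$
The right side is at most $mM^2/(2B^3)\le V/2$. Adding the two variances proves the claim. ∎

**Lemma A.2** (Size of the momentum and the corrections). *In the ideal run, with $\sum_{k,t}$ ranging over $0\le k<T$ and $0\le t<m$,*
$$\frac1T\sum_{k=0}^{T}\mathbb E\|w_k\|^2\le2Bq,\qquad\frac1{Tm}\sum_{k,t}\mathbb E\|a_{k,t}\|^2\le8q,\qquad\frac1{Tm}\sum_{k,t}\mathbb E\|u_{k,t}\|^2\le32q .$$

*Proof.* Fix an epoch and omit $k$ from the inner variables. Let $A_k=\frac1m\sum_{t=1}^m\|a_t\|^2$.

Squaring $(1+\frac1m)a_{t+1}=a_t-\eta g_t$ and using $u_t=a_t-\eta g'_t$ gives
$$2\eta\langle g_t,u_t\rangle=\|a_t\|^2-(1+\tfrac1m)^2\|a_{t+1}\|^2+\eta^2\big(\|g_t-g_t'\|^2-\|g_t'\|^2\big).$$
Since $a_0=0$, summing over $t$ yields

$$2\eta\sum_t\langle g_t,u_t\rangle\le-\|a_m\|^2-2A_k+\eta^2\sum_t\big(\|g_t-g_t'\|^2-\|g_t'\|^2\big). \tag{A.2}$$

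Summing the recursion itself gives $H\bar g_k=-a_m-\frac1m\sum_{t=1}^ma_t$. Hence $\frac12H^2\|\bar g_k\|^2\le\|a_m\|^2+A_k$. Squaring the momentum update and inserting this bound, we obtain

$$\begin{aligned}2H\langle\bar g_k,w_k\rangle&=2\|w_k\|^2-2(1+\tfrac1B)^2\|w_{k+1}\|^2+\tfrac12H^2\|\bar g_k\|^2\\
&\le2\|w_k\|^2-(2+\tfrac4B)\|w_{k+1}\|^2+\|a_m\|^2+A_k .\end{aligned} \tag{A.3}$$

We next show that

$$\|\phi_k(u_t)-\phi_k(a_t)\|\le\sqrt V+\|g_t'\|/50. \tag{A.4}$$

- If $m=\lceil\sqrt D\rceil$, use that $\phi_k$ is $(M/\rho)$-Lipschitz by Lemma A.1(a), and that $\eta M/\rho\le8HM/\delta\le1/50$.
- If $m=B^3$, then $M\le\sqrt V$. Inequality (3) for $\nabla F$ bounds the left side by $M+M\eta\|g_t'\|/\delta\le\sqrt V+\|g_t'\|/400$.

Applying Lemma II.2 first to $g_t$ and then to $g'_t$, and using (A.4),

$$\begin{aligned}\mathbb E\|g_t-g_t'\|^2&\le V+\mathbb E\|\phi_k(u_t)-g_t'\|^2\\
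&\le3V+2\,\mathbb E\|\phi_k(u_t)-\phi_k(a_t)\|^2\le7V+\tfrac12\mathbb E\|g_t'\|^2 .\end{aligned} \tag{A.5}$$

The vector $w_k+u_t$ is determined before $g_t$ is drawn, and $j_k$ is independent of the inner loop. By (5) and Lemma II.2,
$$2H\,\mathbb E[F(x_{k+1})-F(x_k)]=2\eta\sum_t\mathbb E\langle g_t,w_k+u_t\rangle .$$
Put $E_k=A_k+\frac{\eta^2}2\sum_t\|g_t'\|^2$. Adding (A.2) and (A.3) and using (A.5), we find
$$2H\,\mathbb E[F(x_{k+1})-F(x_k)]\le\mathbb E\Big[2\|w_k\|^2-2\|w_{k+1}\|^2-\tfrac4B\|w_{k+1}\|^2-E_k\Big]+7q .$$
Sum over $k$ and use $w_0=0$, Lemma A.1(b) and (A.1):
$$\sum_{k<T}\mathbb E\Big[\tfrac4B\|w_{k+1}\|^2+E_k\Big]\le2H\bar\Delta+7qT\le8qT .$$
The three claims follow, because $\frac1m\sum_{t<m}\|a_t\|^2\le E_k$ and $\frac1m\sum_{t<m}\|u_t\|^2\le4E_k$. ∎

**Lemma A.3** (A window of $B$ epochs). *In the ideal run, let $I=\{k_0,\dots,k_0+B-1\}$ and define*
$$c=\frac1{Bm}\sum_{k\in I}\sum_{t<m}\phi_k(u_{k,t}),\qquad P=\sum_{k\in I}\big(\|w_k\|+\|u_{k,j_k}\|\big),\qquad U=\frac1{Bm}\sum_{k\in I}\sum_{t<m}\|u_{k,t}\|^2 .$$
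*Then $\|c\|_{L^2}\le13\epsilon_0$, $\|P\|_{L^2}\le\delta/40$ and $\mathbb EU\le64q$.*

*Proof.* The index $k_0$ is independent of the run and takes each value with probability at most $2/T$. Lemma A.2 therefore gives
$$\|w_{k_0+i}\|_{L^2}\le2\sqrt{Bq}\quad(0\le i\le B),\qquad\frac1m\sum_t\mathbb E\|u_{k_0+i,t}\|^2\le64q\quad(0\le i<B).$$
This proves the bound on $U$. Since each $j_k$ is uniform, it also gives
$$\|P\|_{L^2}\le B(2\sqrt{Bq}+8\sqrt q)\le10B\sqrt{Bq}=\delta/40.$$

The momentum update telescopes to
$$\frac H2\sum_{k\in I}\bar g_k=w_{k_0}-w_{k_0+B}-\frac1B\sum_{k\in I}w_{k+1}.$$
Hence $\|\frac1B\sum_{k\in I}\bar g_k\|_{L^2}\le12\sqrt{Bq}/(HB)=12\epsilon_0$. Given $k_0$, the difference between this average and $c$ is an average of $Bm$ martingale differences, each of second moment at most $V$. Its $L^2$ norm is at most $\sqrt{V/(Bm)}=\epsilon_0$. ∎

*Proof of Theorem II.1.* We first show that the ideal run succeeds with probability at least $0.95$.

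Form $\bar c$ from $c$ by replacing $\phi_k(u_{k,t})$ with $\phi_k(0)$ whenever $\|u_{k,t}\|>\delta/4$. For such a vector $u$,
$$\|\phi_k(u)-\phi_k(0)\|\le M(1+\|u\|/\delta)\le20M\|u\|^2/\delta^2 .$$
Lemma A.3 and (A.1) give $\mathbb E\|\bar c\|\le13\epsilon_0+1280Mq/\delta^2\le14\epsilon_0$. By Markov's inequality,
$$\mathbb P(\|\bar c\|>7\epsilon/8)\le0.04,\qquad\mathbb P(P>\delta/4)\le0.01 .$$
Suppose neither event occurs. Then $\bar c$ is an average of gradients $\nabla F(z)$ at points with $\|z-\hat x\|\le P+\delta/4\le\delta/2$. By Lemma A.1(c), each of these gradients is within $\epsilon/8$ of the convex set $\partial_\delta f(\hat x)$. So is $\bar c$, and therefore $\hat x$ is $(\delta,\epsilon)$-stationary.

We now pass to the actual run. Let $z_1,\dots,z_{2mT}$ be the arguments of Sample in the ideal run. We have $m\le2D$ and $qm/\sigma^2=128D/400^2$. Lemma A.2 then gives

$$\sum_i\mathbb E(1+\|z_i\|^2)\le2mT+40\,qmT/\sigma^2\le5DT. \tag{A.6}$$

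Couple the two runs call by call. While they agree, couple the output of Sample maximally with the exact Gaussian draw, and use the same randomness for all other steps. After a disagreement, let them continue separately. By Lemma II.1 and (A.6), they ever disagree with probability at most
$$80\,\ell e^{-\ell}DT\le80\,e^{-\ell/2}DT\le0.01 .$$

The same two results show that the calls to Sample begun while the runs agree take at most $450\ell DT$ rounds in expectation. They take more than $22500\ell DT$ rounds with probability at most $0.02$. All remaining steps take $(2d+2mR)T$ rounds. Thus the actual run succeeds within $K$ rounds with probability at least $0.95-0.01-0.02=0.92$.

The order of $K$ in (6) follows from $T=O(B\bar\Delta/(\delta\epsilon))$, $B=O(\sqrt{M/\epsilon})$ and $mR\le2D+2G^2/(NSB\epsilon_0^2)$. ∎

*Proof of Corollary II.1.* Take $\delta=\epsilon/\mathsf L$ and $M=\epsilon$. Then $D=d$, $B=20$ and $m\le8000$. Implement Sample by measuring all $d$ coordinates and adding public Gaussian noise. This realizes the ideal run exactly, in at most
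$$C\Big(1+\frac{\mathsf L\Delta}{\epsilon^2}\Big)\Big(d+\frac{G^2}{NS\epsilon^2}\Big)$$
rounds, where $C$ is an absolute constant.

Smoothness gives $\|\nabla F-\nabla f\|\le\mathsf L\rho\sqrt d=\epsilon/8$ everywhere. Consequently,
$$\|\nabla f(\hat x)\|\le\|c\|+\epsilon/8+\mathsf L(P+\sqrt U).$$
By Lemma A.3, $\|\nabla f(\hat x)\|_{L^2}\le\big(\frac{13}{400}+\frac18+\frac1{40}+\frac1{50}\big)\epsilon\le\epsilon$.

Choose $\epsilon^2=C'\big(G\sqrt{\mathsf L\Delta/(NSK)}+d\,\mathsf L\Delta/K\big)$. If $\epsilon^2\ge2\mathsf L\Delta$, return $x_0$, which satisfies $\|\nabla f(x_0)\|^2\le2\mathsf L\Delta$. Otherwise, the number of rounds is at most $3C(1/C'+1/C'^2)K$. This is at most $K$ for a large enough absolute constant $C'$. ∎

*Proof of Proposition II.1.* Let $Z=NSK(1+G/\epsilon)$, and stop both the rounded and the unrounded run after $K$ rounds. Each of $d,D,T,B,m,\ell$ is at most $K$.

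Every unrounded upload has the form $\langle y^n,v\rangle/\sigma$. Here $v$ is a coordinate vector or a public Gaussian vector, and $y^n$ is a share of $a$, $u$, $w$ or $x-x_0$. Every gradient share has $L^2$ norm at most $G$, so the updates give
$$\|a^n\|_{L^2},\ \|u^n\|_{L^2}\le HG,\qquad\|w^n\|_{L^2}\le BHG,\qquad\|x^n-x_0\|_{L^2}\le2TBHG .$$
Also $HG/\sigma\le12\sqrt D\,G/\epsilon$. By Markov's inequality and a union bound, there is $1\le\Xi\le Z^{O(1)}$ such that, with probability at least $0.99$, all the norms $\|y^n\|/\sigma$ and $\|v\|$ in the unrounded run are at most $\Xi$.

Clip each upload to $[-\Xi^2,\Xi^2]$ and round it to a multiple of $\beta\le1$. The agents keep their own shares unrounded. Couple the two runs draw by draw. As long as all earlier draws agree and the bounds above have held, the two runs have identical shares. Rounding then changes the law of the next draw, in total variation, by at most:

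- $48\ell\Xi^2\beta$ for $Q$, since the uniform shift $\vartheta$ makes this distance at most the change in $\sum_i r_i^2$;
- $\beta$ for an acceptance decision, since its probability is 1-Lipschitz in $r$;
- $\sqrt d\,\beta$ for a gradient query point, since, given $s$, its mean moves by at most $2\sigma\sqrt d\,\beta$ and its standard deviation in each coordinate is at least $\sigma$.

No other draw is affected, and there are at most $(NS+2)K$ affected draws. A choice $\beta=Z^{-O(1)}$ therefore makes the total probability of these disagreements at most $0.01$. Each upload takes $O(\log(\Xi^2/\beta))=O(\log Z)$ bits.

When the runs agree, their outputs differ by at most $\sigma\sqrt d\,\beta\le\delta$. A point within distance $\delta$ of a $(\delta,\epsilon)$-stationary point is $(2\delta,\epsilon)$-stationary. By Theorem II.1, the rounded run succeeds with probability at least $0.92-0.02=0.9$. ∎
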